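# Periodic Weights Solve Well-Conditioned Distributed Resource Allocation in Nearly Diameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the center-free algorithm for allocating a fixed amount of a resource over a fixed, connected, undirected network. Neighbors exchange resource in proportion to the difference of their marginal costs, and a node stores nothing except its allocation. The costs are unknown convex functions whose second derivatives lie in known positive intervals $[l_i,u_i]$. Xiao and Boyd optimized the guaranteed rate over constant edge weights. We ask what is possible when the weights follow a schedule fixed in advance.

For every such network, with $n$ nodes and diameter $D$, we construct a periodic schedule of symmetric weights that reaches relative accuracy $\epsilon$ in $O(\kappa^{12}D\log^3N\,\log(N/\epsilon))$ steps. Here $\kappa=\max_i u_i/l_i$ and $N=2n\max_iu_i/\min_il_i$. For bounded $\kappa$, this is optimal on every such network up to a power of $\log N$. The schedule uses large weights of both signs, and within a period the error can grow by a factor polynomial in $N$. We also show that if $\max_i l_i/u_i$ is bounded away from one, no schedule of symmetric descent steps halves the worst-case error faster than the Xiao–Boyd weights by more than a constant factor. On a path with common bounds $l<u$, the optimal halving time is therefore of order $n^2$ with descent steps, and of order $n$ up to logarithmic factors with unrestricted steps.

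**Key words:** distributed optimization, resource allocation, weighted gradient method, step size schedule, graph diameter.

## 1 Introduction

Let $(\mathcal V,\mathcal E)$ be a connected undirected graph with nodes $1,\dots,n$, where $n\ge2$, and diameter $D$. Node $i$ holds an amount $x_i\in\mathbf R$ of a resource at cost $f_i(x_i)$. The nodes wish to solve

$$
\begin{array}{ll}\text{minimize}& f(x)=\sum_{i=1}^n f_i(x_i)\\ \text{subject to}&\sum_{i=1}^n x_i=x_{\rm tot}.\end{array}\tag{1}
$$

Bounds $0<l_i\le u_i$ are given. We call the costs *admissible* if they are twice continuously differentiable and $l_i\le f_i''\le u_i$. Problem (1) then has a unique solution $x^\star$, at which all marginal costs $f_i'(x_i^\star)$ have a common value $p^\star$. We write $f^\star=f(x^\star)$, $L=\mathbf{diag}(l_i)$, $U=\mathbf{diag}(u_i)$, and

$$
\kappa=\max_i\frac{u_i}{l_i},\qquad S=\frac{\max_iu_i}{\min_il_i},\qquad N=2nS .
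$$

The number $\kappa$ measures the uncertainty about a single cost. The number $S\ge\kappa$ also measures how much the nodes differ from each other.

### 1.1 The center-free algorithm with scheduled weights

A *weight matrix* is a matrix $W\in\mathbf R^{n\times n}$ with $W\mathbf 1=0$, $\mathbf 1^TW=0$, and $W_{ij}=0$ for distinct nonadjacent nodes $i,j$. From a feasible $x(0)$, we run

$$
x(t+1)=x(t)-W(t)\nabla f(x(t)).\tag{2}
$$

All iterates are feasible, and $x^\star$ is a fixed point. We denote the error by $\Delta(t)=f(x(t))-f^\star$.

A *schedule* is a sequence of weight matrices $W(0),W(1),\dots$ that depends only on the graph and the bounds $l_i,u_i$. Its *halving time* is the least $t$ such that $\Delta(t)\le\Delta(0)/2$ for all admissible costs and all feasible $x(0)$. Our question is: *How small can the halving time be on a given network?*

Constant weights spread the resource by diffusion, which takes order $n^2$ steps on a path. Information crosses the same path in $n$ steps. To move the resource that quickly, large amounts must pass through intermediate nodes and leave almost nothing behind. But a node in (2) cannot remember how much it received. Its holding is visible only through an unknown nonlinear function, and the weights cannot react to what they see. We show that the weights can nevertheless be chosen to do this, on every connected undirected graph.

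### 1.2 Previous work

Ho, Servi and Suri [HSS80] introduced (2) with constant weights. Xiao and Boyd [XB06] proved that $\Delta(t)\le(1-s(W))^t\Delta(0)$ when $s(W)>0$, where $s(W)$ is the smallest eigenvalue of

$$
V(W)=L^{1/2}(W+W^T-W^TUW)L^{1/2}
$$

on the orthogonal complement of $L^{-1/2}\mathbf 1$. They showed that $s^\star=\max_Ws(W)$ can be found by semidefinite programming. Time-varying weights were later used to handle changing networks [LdF08, DO17] and random activation of edges [Nec13]. For fixed curvature bounds, the convergence time in [DO17] is quadratic in $n$. Quadratic time is unavoidable on a path for smooth, time-invariant averaging rules without memory [OT11].

Nodes with memory can do better. With momentum or Chebyshev acceleration, the known guarantees scale with the square root of the condition number of the weight matrix [GSJ13, YRK⁺24]. Nodes that can store and forward messages can also simulate a centralized method along a spanning tree, at $O(D)$ rounds per iteration; see, *e.g.*, [SBB⁺17]. Our result is that the plain iteration (2) nearly attains this dependence on the network.

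The closest work on schedules is of two kinds. The first concerns averaging, which corresponds to known quadratic costs. There, products of local matrices can give the exact answer in $O(D)$ steps [HJOV14]. These constructions depend on exact knowledge of the dynamics.

The second concerns scalar step sizes, which here means $W(t)=\alpha_tW$. Chebyshev steps accelerate gradient descent on quadratics [You53], and occasional long steps also help on general convex functions [Gri24]. The silver schedule of Altschuler and Parrilo [AP25] replaces the condition number by its power $\log_{1+\sqrt2}2\approx0.786$. This gives about $n^{1.57}$ steps on a path, the best earlier bound that we know for (2) with general admissible costs. Random steps give full acceleration on separable functions [AP24], but the constraint in (1) destroys that separability. Negative steps have been used for saddle point problems [SA25].

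Our construction borrows three classical ideas: feedback around an amplifier of uncertain gain, the shooting method for boundary value problems, and the heavy path decomposition of a tree [ST83]. The proof of theorem 2 adapts the argument behind the quantum union bound [Gao15]; see also [AAV16].

### 1.3 Outline

In §2, we state the main theorem and a nearly matching lower bound. In §3, we construct short weight sequences that copy a marginal cost from one node to two others. In §4, we combine them along a spanning tree and prove the main theorem. In §5, we show that scheduling gains little when every step is a symmetric descent step. We give examples in §6, treat several resources in §7, and conclude in §8.

## 2 Convergence in nearly diameter time

**Theorem 1** *There is an absolute constant $K$ with the following property. For every connected undirected graph and all bounds $0<l_i\le u_i$, there is a periodic schedule of symmetric weight matrices, supported on a spanning tree, with period*

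$$
T\le K\kappa^{12}D\log^4N,
$$

*such that for all admissible costs and all feasible $x(0)$,*

$$
\Delta(jT)\le N^{-5j}\Delta(0),\qquad j=0,1,\dots.\tag{3}
$$

*The weights are at most $N^K/\min_il_i$ in absolute value, and $\Delta(t)\le N^K\Delta(jT)$ for $jT\le t\le(j+1)T$.*

Running $\lceil\log(1/\epsilon)/(5\log N)\rceil$ periods gives the bound in the abstract. The proof occupies §3 and §4.

### 2.1 A lower bound

**Proposition 1** *Every schedule, symmetric or not, has halving time at least $D/(2\log_2N)$.*

**Proof.** By translation we may take $x_{\rm tot}=0$. Let $f(x)=x^TLx/2$ and $y=L^{1/2}x$. Then

$$
y(t+1)=(I-A_t)y(t),\qquad A_t=L^{1/2}W(t)L^{1/2},\qquad \Delta(t)=\|y(t)\|^2/2.\tag{4}
$$

The feasible $y$ are those orthogonal to the unit vector $v$ in the direction $L^{-1/2}\mathbf 1$. Its entries satisfy $v_i^2\ge1/(nS)$.

Let $M=(I-A_{t-1})\cdots(I-A_0)$. Since $Mv=M^Tv=v$, the norm of $M$ on $v^\perp$ is $\|M-vv^T\|$. If $t<D$, some entry $M_{ij}$ is zero, so this norm is at least $v_iv_j\ge1/(nS)$. Thus fewer than $D$ steps cannot guarantee $\Delta(t)<(nS)^{-2}\Delta(0)$.

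If a schedule has halving time $H$, we obtain that guarantee by repeating its first $H$ steps $\lfloor2\log_2(nS)\rfloor+1\le2\log_2N$ times. $\square$

**Remark** Some power of $\kappa$ is also necessary. Take $l_i=1$, $u_i=\kappa$ and $f(x)=h\|x\|^2/2$. Then $x(0)^Tx(H)/\|x(0)\|^2$ is a polynomial in $h$ of degree at most $H$. It equals one at $h=0$ and is bounded by $1/\sqrt2$ on $[1,\kappa]$, so the classical Chebyshev bound gives $H=\Omega(\sqrt\kappa)$.

## 3 Local weight sequences

### 3.1 Prices and moves

By scaling the costs and the weights inversely, we assume $\min_il_i=1$. From here to the end of §4, $x_i$ denotes the deviation of the holding from $x_i^\star$, and the *price* of node $i$ is $g_i=f_i'(x_i^\star+x_i)-p^\star$. Then $\sum_ix_i=0$. Each $g_i$ is a function of $x_i$ that vanishes at zero. Its difference quotients, which we call *slopes*, lie in $[l_i,u_i]\subseteq[1,S]$. Hence

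$$
|x_i|\le|g_i|\le S|x_i|,\qquad \frac{\|g\|_\infty^2}{2S}\le\Delta\le\frac{n\|g\|_\infty^2}{2}.\tag{5}
$$

All bounds on prices, holdings and weights below refer to absolute values.

A *move* with weight $w$ on the edge $\{i,j\}$ sends $w(g_i-g_j)$ from $i$ to $j$. It corresponds to $W_{ij}=W_{ji}=-w$. Moves on different edges can be made in the same step of (2). Edges that are not mentioned have weight zero.

For a nonempty set of nodes $P$, define

$$
\phi_P(q)=\sum_{i\in P}g_i^{-1}(q),\qquad C_P=\sum_{i\in P}1/l_i.
$$

Thus $\phi_P(q)$ is what $P$ holds when all its prices equal $q$. The slopes of $\phi_P$ lie in $[C_P/\kappa,\,C_P]$ and also in $[1/S,\,|P|]$. The *level price* of $P$ is $\phi_P^{-1}(\sum_{i\in P}x_i)$. It lies between the smallest and largest prices in $P$, and moves inside $P$ do not change it.

**Lemma 1 (leveling)** *Let $\{b,c\}$ be an edge and $0<\theta<1$. Then $\lceil\kappa\ln(1/\theta)\rceil$ moves with weight $1/(u_b+u_c)$ multiply $g_b-g_c$ by a number in $[0,\theta]$. Both prices stay between their two initial values.*

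**Proof.** One move brings the prices toward each other. It multiplies their difference by $1-(h_b+h_c)/(u_b+u_c)\in[0,1-1/\kappa]$, where $h_b,h_c$ are slopes of the two nodes. $\square$

We call this *leveling $\{b,c\}$ by the factor $\theta$*.

### 3.2 Driving one edge by the price difference on another

A *configuration* $(a;b,c;d)$ consists of four distinct nodes. The *pair* $\{b,c\}$ is an edge, and the *source* $a$ and the *sink* $d$ are each adjacent to a node of the pair. In the next two lemmas $0<\varepsilon\le1/N$ is a tolerance. A configuration requires $n\ge4$, so

$$
\varepsilon\le1/8,\qquad\kappa\le S\le1/(8\varepsilon).
$$

The key observation is that a leveled pair is an amplifier. A tiny transfer from the source unbalances the pair. A large weight magnifies the imbalance until the price of the sink is negligible in comparison. A small weight then passes a part of it to the sink.

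**Lemma 2 (relay)** *Let $|w|\le2$. There is a sequence of $O(\kappa\log(1/\varepsilon))$ moves, with weights at most $2\varepsilon^{-6}$, in which $a$ and $d$ each take part exactly once, with the following property. Suppose $|g_b|,|g_c|\le1/\varepsilon$ at the start, and the prices $g_a,g_d$ read in those two moves are at most $1/\varepsilon$. Let $q$ be the initial level price of the pair. Then:*

*(a) at most $\varepsilon/S$ passes between $a$ and the pair;*

*(b) the sink receives $w\gamma(g_a-q)+e$, where $\gamma\in[\kappa^{-2},1]$ and $|e|\le\varepsilon$;*

*(c) $|g_b|,|g_c|\le\varepsilon^{-5}$ throughout, and $|g_b-g_c|\le\varepsilon$ at the end.*

*The timing of the moves depends only on $\kappa$ and $\varepsilon$.*

**Proof.** Name the pair so that $b$ is adjacent to $a$, and let $z\in\{b,c\}$ be adjacent to $d$. Set $\sigma=1$ if $z=c$ and $\sigma=-1$ if $z=b$. With $\eta=\varepsilon^3$, the sequence is:

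1. Level $\{b,c\}$ by the factor $\varepsilon^7$.
2. Move on $\{a,b\}$ with weight $\eta$.
3. Move on $\{b,c\}$ with weight $\sigma w/(\eta^2u_bu_z)$.
4. Move on $\{z,d\}$ with weight $\eta$.
5. Level $\{b,c\}$ by the factor $\varepsilon^7$.

After step 1, $|g_b-g_c|$ and $|g_b-q|$ are at most $2\varepsilon^6$. Step 2 transfers at most $2\varepsilon^2\le\varepsilon/S$, which proves (a). After it,

$$
g_b-g_c=h\eta(g_a-q)+e_1,\qquad|e_1|\le2\varepsilon^6(1+S\eta)\le4\varepsilon^6,
$$

where $h$ is a slope of $b$. The price $\hat g_z$ of $z$ at this moment is at most $1/\varepsilon+\varepsilon$.

Step 3 sends from $b$ to $c$ the amount

$$
Q=\frac{\sigma w\,\big(h\eta(g_a-q)+e_1\big)}{\eta^2u_bu_z},\qquad|Q|\le5\varepsilon^{-4}.
$$

The price of $z$ becomes $\hat g_z+\sigma h'Q$, where $h'$ is a slope of $z$. So step 4 sends to $d$

$$
\eta(\hat g_z+\sigma h'Q-g_d)=w\,\frac{hh'}{u_bu_z}(g_a-q)+\frac{wh'e_1}{\eta u_bu_z}+\eta(\hat g_z-g_d).
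$$

The last two terms total at most $8\varepsilon^3+3\varepsilon^2\le\varepsilon$. This proves (b), with $\gamma=hh'/(u_bu_z)$.

The amount sent in step 4 is at most $5/\varepsilon$. Thus through step 4 the holdings of $b$ and $c$ are at most $6\varepsilon^{-4}$, and their prices are at most $\varepsilon^{-5}$. Lemma 1, applied to step 5, gives (c). $\square$

### 3.3 Copying a price

The gain $\gamma$ is unknown and can change from one relay to the next. Its sign is known, however, so we can use the relay for negative feedback.

**Lemma 3 (copy)** *There is a sequence of $O(\kappa^4\log^2(1/\varepsilon))$ moves on a configuration with the following property. If the four prices are initially at most $1/\varepsilon$, then $g_a,g_b,g_c$ all end within $\varepsilon$ of the initial value of $g_a$. All weights and intermediate prices are at most $\varepsilon^{-O(1)}$.*

*The same holds for several configurations run in parallel, provided the triples $\{a,b,c\}$ are disjoint and contain none of the sinks. Sinks may be shared.*

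**Proof.** Run $J=\lceil\kappa^3\ln(4/\varepsilon^2)\rceil\le\varepsilon^{-4}$ relays, with tolerance $\varepsilon^8$ and $w=-C_{\{b,c\}}/\kappa$. Let $p$ be the initial value of $g_a$. We check the hypotheses of lemma 2 inductively below.

By part (a) of that lemma, $|g_a-p|\le J\varepsilon^8\le\varepsilon^4$ throughout. By (a) and (b), one relay increases the holding of the pair by $|w|\gamma(g_a-q)$, up to an error of $2\varepsilon^8$. The new level price is therefore

$$
q'=q+\gamma'(g_a-q)+e,\qquad\gamma'\in[\kappa^{-3},1],\quad|e|\le2S\varepsilon^8.
$$

It follows that $|q'-p|\le(1-\kappa^{-3})|q-p|+2\varepsilon^4$. Since $2\kappa^3\varepsilon^4\le\varepsilon/4$, after $j$ relays we have

$$
|q-p|\le(1-\kappa^{-3})^j\,\frac2\varepsilon+\frac\varepsilon4.
$$

For $j=J$ the right side is at most $3\varepsilon/4$. By (c), $g_b$ and $g_c$ end within $\varepsilon^8$ of $q$, which gives the conclusion.

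The same estimates show that the prices in a triple are at most $4/\varepsilon$ after each relay. By conservation, the triple has then sent a net amount of at most $15/\varepsilon$ to its sink. Every sink therefore has price at most $(1+15nS)/\varepsilon\le\varepsilon^{-8}$. So the hypotheses of lemma 2 hold for the next relay. $\square$

## 4 The schedule on a spanning tree

We divide a spanning tree into paths and use the bottom of each path to hold a trial price. Copying these prices upward drives all surplus resource to the root. We then steer the trial prices, first toward each other and then toward the optimum. Throughout this section,

$$
\delta=N^{-20},\qquad\varepsilon=\delta/(2n),
$$

and lemmas 2 and 3 are invoked with tolerance $\varepsilon$.

### 4.1 Dividing the tree into groups

Take a breadth-first spanning tree and re-root it at one of its leaves, $r$. Its height is at most $2D$. Join each node other than $r$ that has children to a child with a largest subtree. This divides $\mathcal V\setminus\{r\}$ into paths, each with a leaf at the bottom. The second node from the bottom of a path has only leaves as children.

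We make one modification. If a path has exactly two nodes and its top node has further children, we add one of those leaves to it. We call the resulting sets *groups*.

List a group as $v_1,\dots,v_k$ from bottom to top. In a modified group, $v_1,v_2$ are the two leaves and $v_3$ is their parent. The parent of $v_k$, written $v_{k+1}$, is the *attachment* of the group. The construction ensures the following.

- **(G1)** No attachment is the node $v_1$ of a group, or lies in a group with $k\le2$.
- **(G2)** The nodes $v_1$ and $v_2$ of a group have no grandchildren.

The group $P_0$ attached to $r$ has *rank* zero. A group attached to a group of rank $j$ has rank $j+1$. For a group of positive rank, the subtree at $v_{k+1}$ is at least twice as large as the subtree at $v_k$. Hence $2^{\operatorname{rank}P}\le n$ for every group $P$.

The *reference price* $p_P$ is $g_{v_1}$ if $k\ge3$, and the level price of $P$ if $k\le2$. An allocation is *flat* if every node of every group $P$ has price within $\delta$ of $p_P$. Flatness places no condition on the root.

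### 4.2 Collecting the surplus

**Lemma 4** *There is a sequence of $O(\kappa^4D\log^2N)$ steps that makes any allocation with $\|g\|_\infty\le2N^3$ flat, and changes each reference price by at most $\delta$.*

**Proof.** Put $R=2N^3$. First level each two-node group by the factor $\varepsilon^2$. Groups with $k\le2$ are not touched again.

In each group with $k\ge3$, apply lemma 3 to

$$
(v_{j-2};\,v_{j-1},v_j;\,v_{j+1}),\qquad j=3,\dots,k.
$$

Assign this copy to stage $s$, where $s$ is the depth of $v_j$, and run the stages in decreasing order. In stage $s$ the triples belong to different groups and have depth at least $s$, while the sinks have depth $s-1$. So the copies of one stage can run in parallel.

A sink has a grandchild. By (G2), a sink other than $r$ is a node $v_j$ with $j\ge3$, so it belongs to a pair in the next stage. Also, a node that has been in a triple is never a sink afterwards. By induction along the group, every node that has been in a triple has price within $n\varepsilon=\delta/2$ of the initial reference price. This gives both conclusions, provided lemma 3 applies at each stage.

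To check this, note that after a stage every node other than a sink of that stage has price at most $R+1$. No resource has yet crossed the edge above such a sink. By conservation in its subtree, the sink holds at most $2n(R+1)$. Its price is then at most $N(R+1)\le1/\varepsilon$, as required. $\square$

### 4.3 Steering the reference prices

A price difference at the top of a group must now be turned into a correction at the bottom. A chain of relays would multiply the unknown gains along the whole group. We instead perturb the top price and copy it downward. Conservation then determines how much resource reaches the bottom, and only three unknown slopes enter, whatever the length of the group.

**Lemma 5** *Let $\lambda\in[0,1]$, and let $\mathcal A$ be a set of groups, none attached to another. There is a sequence of $O(\kappa^4D\log^2N)$ steps with the following property. Suppose the allocation is flat and $|p_P|\le3$ for all $P$. Let $\pi_P$ be the price of the attachment of $P$. Then the final allocation is flat, with reference prices*

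$$
p_P'=\begin{cases}p_P+\lambda\gamma_P(\pi_P-p_P)+e_P&P\in\mathcal A\\ p_P+e_P&P\notin\mathcal A,\end{cases}\tag{6}
$$

*where $\gamma_P\in[\kappa^{-3},1]$ and $|e_P|\le2N^2\delta$.*

**Proof.** All prices outside the root are at most $4$. Since $\sum_ix_i=0$, we have $\|g\|_\infty\le R$, where now $R=2N$.

We treat the groups of $\mathcal A$ in parallel. Each uses its top edge $\{v_k,v_{k+1}\}$ exactly once. We insert idle steps so that all of them do so in the same step, and thus each reads the price $\pi_P$. Fix a group, and write $p=p_P$ and $\pi=\pi_P$.

*Case $k\le2$.* Move on the top edge with weight $\lambda C_P/\kappa$. The level price changes by $\lambda\gamma(\pi-g_{v_k})$ with $\gamma\in[1/\kappa,1]$. This has the form (6), with error at most $\delta$.

*Case $k=3$.* Apply lemma 2 to $(v_4;v_3,v_2;v_1)$ with $w=\lambda/u_{v_1}$. The level price of the pair is within $\delta$ of $p$. Multiplying the amount in lemma 2(b) by a slope of $v_1$ gives (6), with error at most $\delta+S\varepsilon$.

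*Case $k\ge4$.* Let $M=\{v_2,\dots,v_{k-1}\}$. Move on the top edge with weight

$$
w=-\frac{\lambda}{u_{v_1}u_{v_k}C_M}.
$$

For a slope $h_k$ of $v_k$ we have $h_k|w|\le S$, so the price of $v_k$ becomes

$$
\tilde p=p+h_kw(\pi-p)+e,\qquad|e|\le(1+S)\delta.
$$

Now apply lemma 3 to $(v_j;v_{j-1},v_{j-2};v_{j-3})$ for $j=k,k-1,\dots,4$. The prices of $v_2,\dots,v_k$ end within $n\varepsilon$ of $\tilde p$. These copies conserve the total holding of the group. So the holding of $v_1$ changes by

$$
-\big(\phi_M(\tilde p)-\phi_M(p)\big)+e',\qquad|e'|\le n\delta+n^2\varepsilon\le2n\delta.
$$

Write $\phi_M(\tilde p)-\phi_M(p)=C(\tilde p-p)$ with $C\in[C_M/\kappa,C_M]$, and let $h_1$ be the slope of $v_1$ over its change. We obtain (6) with

$$
\gamma_P=\frac{h_1}{u_{v_1}}\cdot\frac{h_k}{u_{v_k}}\cdot\frac{C}{C_M}\in[\kappa^{-3},1],
$$

and with error at most $S\big(n(1+S)+2n\big)\delta\le N^2\delta$.

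We check that lemma 3 applies here. Since $|\tilde p|\le3SR$, after each copy every node of the group except the latest sink has price at most $3SR+1$. By conservation, that sink has price at most $8nS^2R\le N^2R\le1/\varepsilon$.

In the first two cases, the final prices in the group are also at most $N^2R$. Each top edge carries at most $4SR$, so an attachment ends with price at most $R+4nS^2R\le N^2R$. By (G1), the reference prices of groups outside $\mathcal A$ have not changed. Since $N^2R=2N^3$, we can finish by applying lemma 4. This restores flatness and adds at most $\delta$ to each error. $\square$

We call the sequence in lemma 5 a *round*.

### 4.4 Proof of theorem 1

Let $\rho=N^{-10}$, $\tau=3N^2\delta$, and

$$
J_1=\lceil2\kappa^3\ln(6n/\rho)\rceil,\qquad J_2=\lceil\kappa^5\ln(1/\rho)\rceil.
$$

Since $N\ge4$ and $\kappa\le N/4$, we have $2J_1+1\le N^4$ and $J_2+1\le N^6$. Write $p_0$ for the reference price of $P_0$, and $\mathcal V'=\mathcal V\setminus\{r\}$. We use two operations.

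- An *alignment* consists of $J_1$ pairs of rounds with $\lambda=1$. In the first round of a pair, $\mathcal A$ is the set of groups of odd rank. In the second, it is the set of groups of positive even rank.
- An *adjustment* is one round with $\mathcal A=\{P_0\}$ and $\lambda=1/(1+u_rC_{\mathcal V'})$.

One period consists of the sequence in lemma 4, then $J_2$ repetitions of an alignment followed by an adjustment, and then a final alignment. The weights depend only on the graph and the bounds. The length of the period is

$$
O(J_1J_2\,\kappa^4D\log^2N)=O(\kappa^{12}D\log^4N).
$$

The optimum is a fixed point, so suppose $g(0)\ne0$. Dividing all holdings and prices by one positive number preserves both the slopes and the iteration. We may therefore assume $\|g(0)\|_\infty=1$. After the initial use of lemma 4, the allocation is flat and $|p_P|\le1+\delta$ for all $P$. We analyze the rounds assuming that $|p_P|\le3$ so far, and then show that this bound persists.

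*Effect of an alignment.* Let

$$
E=\max_P\,2^{-\operatorname{rank}P}\,|p_P-p_0|.
$$

Suppose $P\in\mathcal A$ is attached to the group $P'$. Flatness gives $|\pi_P-p_{P'}|\le\delta$. By (6), the new value of $p_P$ is within $\tau$ of

$$
(1-\gamma_P)p_P+\gamma_Pp_{P'}.\tag{7}
$$

The rank of $P'$ is one less than that of $P$, and $p_0$ changes by at most $\tau$. So the term of $P$ in $E$ becomes at most $(1-\gamma_P/2)E+2\tau$. The term of a group outside $\mathcal A$ grows by at most $2\tau$, and the term of $P_0$ is always zero. A pair of rounds therefore gives

$$
E'\le\Big(1-\frac1{2\kappa^3}\Big)E+4\tau.
$$

Initially $E\le6$, so after the alignment $E\le\rho/n+8\kappa^3\tau$. Using $2^{\operatorname{rank}P}\le n$ and flatness, we get

$$
|g_i-p_0|\le\rho+8n\kappa^3\tau+\delta\le2\rho,\qquad i\in\mathcal V'.\tag{8}
$$

During the alignment, $p_0$ changes by at most $2J_1\tau$.

*Effect of an adjustment.* By (8) and $\sum_ix_i=0$, the root holds $-\phi_{\mathcal V'}(p_0)$ up to an error of $2n\rho$. The functions $\phi_{\mathcal V'}$ and $g_r$ both vanish at zero. So there are slopes $C$ of $\phi_{\mathcal V'}$ and $h$ of $r$ with

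$$
g_r-p_0=-(1+hC)\,p_0+e,\qquad|e|\le N\rho.
$$

Our choice of $\lambda$ gives $\lambda(1+hC)\in[\kappa^{-2},1]$. By (6),

$$
|p_0'|\le(1-\kappa^{-5})|p_0|+N\rho+\tau.\tag{9}
$$

*The reference prices stay bounded.* By (7) and (9), a round increases $\max_P|p_P|$ by at most $\tau$, plus $N\rho$ if it is an adjustment. The total increase over the period is at most $N^{10}\tau+N^7\rho<1$. By induction over the rounds, the hypotheses of lemma 5 always hold.

*Contraction.* An alignment followed by an adjustment multiplies $|p_0|$ by at most $1-\kappa^{-5}$ and adds at most $N\rho+N^4\tau\le2N^{-9}$. After $J_2$ repetitions,

$$
|p_0|\le3\rho+2\kappa^5N^{-9}\le3\rho+N^{-4}/512.
$$

After the final alignment, (8) gives $|g_i|\le N^{-4}$ for all $i\in\mathcal V'$. Conservation then gives $|g_r|\le nSN^{-4}\le N^{-3}$. By (5),

$$
\Delta(T)/\Delta(0)\le nS\,N^{-6}\le N^{-5}.
$$

Applying this to each period proves (3).

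Finally, $1/\varepsilon\le N^{21}$, so all weights and intermediate prices in lemmas 2–5 are at most $N^{O(1)}$. Together with (5), this proves the last sentence of the theorem. $\square$

## 5 Schedules of descent steps

Call a symmetric weight matrix a *descent matrix* if a step with it never increases $f$, for any admissible costs and any allocation. This is equivalent to $2W-WUW\succeq0$, the nonstrict form of the condition in [XB06]. Sufficiency follows from Taylor's theorem. Necessity follows by taking quadratic costs with Hessian $U$ and arbitrary linear terms. The condition can also be written

$$
0\preceq W\preceq2U^{-1}.\tag{10}
$$

**Theorem 2** *Suppose $\beta=\max_il_i/u_i<1$. For every schedule of symmetric descent matrices and every $H\ge1$, there are admissible quadratic costs and a feasible $x(0)\ne x^\star$ with*

$$
\Delta(H)\ge\Big(1-\frac{4Hs^\star}{1-\beta}\Big)\Delta(0).
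$$

*In particular, the halving time is at least $(1-\beta)/(8s^\star)$.*

For comparison, the constant weights of [XB06] have halving time at most $\lceil(\ln2)/s^\star\rceil$.

**Proof.** We use the costs and notation of (4), and write $y_t=y(t)$. The average $\bar W=\frac1H\sum_{t<H}W(t)$ satisfies (10), so $\bar WU\bar W\preceq2\bar W$. Hence

$$
V(\bar W/2)\succeq\tfrac12L^{1/2}\bar WL^{1/2}=\frac1{2H}\sum_{t<H}A_t.
$$

Since $s(\bar W/2)\le s^\star$, there is a feasible unit vector $y_0$ with $\sum_{t<H}y_0^TA_ty_0\le2Hs^\star$. Start there, and let $d=1-\|y_H\|^2$.

By (10), $0\preceq A_t\preceq2\beta I$. Therefore

$$
d=\sum_{t<H}y_t^T(2A_t-A_t^2)y_t\ge2(1-\beta)\sum_{t<H}y_t^TA_ty_t.
$$

The Cauchy–Schwarz inequality now gives

$$
\frac d2\le1-\|y_H\|\le y_0^T(y_0-y_H)=\sum_{t<H}y_0^TA_ty_t\le\sqrt{2Hs^\star}\,\sqrt{\frac{d}{2(1-\beta)}}.
$$

Thus $d\le4Hs^\star/(1-\beta)$. $\square$

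**Remark** On a tree, every weight matrix is symmetric, because $W-W^T$ is a circulation on its edges. Theorem 2 then covers all schedules of descent steps.

## 6 Examples

We compare the two theorems on trees with $u_i=2l_i$. A matrix that attains $s^\star$ satisfies (10). Price differences on the edges of a tree can be chosen independently, so $W\succeq0$ forces $-W_{ij}\ge0$ on every edge. It follows that $-W_{ij}\le W_{ii}\le2/u_i$. Testing $V(W)$ on $L^{-1/2}p$ gives

$$
s^\star\le\frac{4\sum_{\{i,j\}\in\mathcal E}(p_i-p_j)^2/\max\{u_i,u_j\}}{\sum_ip_i^2/l_i}\tag{11}
$$

for every nonzero $p$ with $\sum_ip_i/l_i=0$.

| network | test vector in (11) | any descent schedule | theorem 1 |
|---|---|---|---|
| path | linear | $\Omega(n^2)$ | $O(n\log^4n)$ |
| two equal stars joined by a path, $D\le n/2$ | $\pm1$ on the stars, linear between | $\Omega(nD)$ | $O(D\log^4n)$ |
| complete binary tree | $\pm1$ on the two subtrees, $0$ at the root | $\Omega(n)$ | $O(\log^5n)$ |
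| three-node path, $l=(1,S/2,1)$ | $(1,0,-1)$ | $\Omega(S)$ | $O(\log^4S)$ |

Table 1: Bounds on the halving time. In the first three rows, $l_i=1$.

Table 1 shows three causes of slow convergence for descent steps: diffusion along long paths, narrow cuts, and intermediate nodes with steep costs. With the schedule of theorem 1, the last two contribute only logarithmic factors, and the first contributes linearly rather than quadratically.

## 7 Extension to several resources

Suppose now that $x_i\in\mathbf R^m$, the constraint in (1) is a vector equation, and $l_iI\preceq\nabla^2f_i\preceq u_iI$. The costs may couple the resources. We run one period of the schedule on each resource in turn, using the matrices $W(t)\otimes e_je_j^T$ for $j=1,\dots,m$, where $e_j$ is the $j$th unit vector.

**Corollary 1** *Every cycle of $mT$ steps multiplies $f(x)-f^\star$ by at most $1-1/(20m\kappa^2)$. The halving time is therefore $O(m^2\kappa^{14}D\log^4N)$.*

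**Proof.** Use the norm $\|x\|^2=\sum_il_i\|x_i\|_2^2$, and take gradients along the feasible set with respect to it. Then $f$ is $1$-strongly convex and $\kappa$-smooth. The feasible directions split into $m$ orthogonal subspaces, one for each resource. Let $\nabla_jf$ be the component of the gradient in the $j$th subspace.

Let $x^j$ be the allocation after treating resource $j$. Put $d_j=f(x^{j-1})-f(x^j)$ and $d=\sum_jd_j$. Let $a_j$ be the decrease that exact minimization over resource $j$ would give from $x^{j-1}$.

With the other resources fixed, the costs are admissible scalar costs, so theorem 1 gives $d_j\ge a_j/2$. Both $x^{j-1}$ and $x^j$ lie within $\sqrt{2a_j}$ of the exact minimizer over resource $j$. Hence $\|x^j-x^{j-1}\|^2\le16d_j$, and by orthogonality $\|x^{j-1}-x^0\|^2\le16d$.

Smoothness gives $\|\nabla_jf(x^{j-1})\|^2\le2\kappa a_j\le4\kappa d_j$. It follows that

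$$
\|\nabla_jf(x^0)\|^2\le8\kappa d_j+32\kappa^2d.
$$

Summing over $j$ and using strong convexity, we obtain $f(x^0)-f^\star\le\frac12\|\nabla f(x^0)\|^2\le20m\kappa^2d$. $\square$

## 8 Conclusions

We have determined how fast the center-free algorithm can be made on a fixed undirected network by choosing its weights in advance. For bounded $\kappa$, the optimal halving time is the diameter, up to a power of $\log N$. If every step must be a symmetric descent step, and each ratio $l_i/u_i$ is bounded away from one, the constant weights of [XB06] cannot be improved by more than a constant factor. We close with two comments.

First, theorem 1 describes what the iteration can do, and the schedule is not a practical method as it stands. The analysis assumes synchronous steps and exact arithmetic. The bounds on the weights and on the intermediate holdings are large powers of $N$, so constraints such as $x_i\ge0$ need not be respected. The design also uses global information, namely a spanning tree and sums of the numbers $1/l_i$, although it requires no semidefinite program.

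Second, the dependence on $\kappa$ is not settled. Our upper bound has exponent $12$, and the lower bound in §2.1 has exponent $1/2$. We also do not know whether a bound close to the diameter holds on directed graphs, where a move on a single edge is not available.
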